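\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xh}{\widehat{\mathcal{X}}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\vh}{\widehat{v}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor_j}

\title{Sharp Convergence Rates for Contextual Quantile Minimization\\ in Two-Stage Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
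\maketitle

\begin{abstract}
\noindent Contextual quantile minimization selects a first-stage decision that minimizes a conditional quantile of the recourse cost. Tsang, Sit and Wong proved, without a rate, that its sample counterpart is consistent when the feasible set is compact, costs are integrable and quantiles are unique. We remove all three conditions outside a countable set of quantile levels. For compact feasible sets, we then determine the rates of convergence with no density assumption. Let $d$ be one plus the dimension of the feasible set, and let $\kappa=s/(2s+p)$, where the conditional distribution is $s$-H\"older in a $p$-dimensional context. Averaged over an interval of levels, the worst-case error of the sample optimal value is of order $N^{-\kappa}$. The regret of the sample solution, however, is of order $N^{-\kappa/d}$, even with the best local regression weights. Solving the same sample problem at a slightly higher level reduces the regret to $(\log N/N)^{\kappa}$. This rate is minimax optimal, including the logarithm. The lower bounds hold for every program that meets a nondegeneracy condition, which we verify for single-server appointment scheduling.
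\end{abstract}

\section{Introduction}\label{sec:intro}

Planners often commit to a decision before its cost is known, but after seeing information that helps to predict it. A clinic, for example, fixes appointment times knowing who the patients are but not how long each visit will take. When bad outcomes matter more than the average one, a natural objective is an upper quantile of the cost, conditional on the observed context.

Tsang, Sit and Wong (2025), abbreviated TSW below, formulated this problem for two-stage linear programs. They estimate the conditional distribution from data and minimize the quantile under the estimate. We call this the \emph{plug-in} rule. Their main statistical result (Theorem~3, with Theorem~5 as its version in probability) has three conclusions: the sample optimal value converges, the true quantile of the sample solutions converges to the optimum, and these solutions approach the optimal set. It assumes a compact feasible set, integrable costs, a unique quantile at every decision, H\"older continuous objectives, and convergence of estimated probabilities and expected check losses.

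This leaves open which assumptions are needed, how fast the convergence is, and whether the plug-in rule uses the data efficiently. Rates for quantiles are usually derived from a positive lower bound on the density of the cost. Such a bound excludes discrete demands, and it is hard to verify simultaneously for all decisions. We answer the three questions without it. The answers show a gap that consistency results do not detect. The plug-in rule estimates the optimal \emph{value} at the best possible rate, while for its \emph{decisions} the exponent of that rate is divided by $d$, one plus the dimension of the feasible set.

\subsection{Contributions}

Our results fall into four groups.
\begin{itemize}
\item \textit{Consistency.} For every distribution and all but countably many levels, weak consistency of the distribution estimate alone gives uniform convergence of the sample objective on an arbitrary feasible set (Theorem~\ref{thm:cons}). Compactness is used only for convergence of the solution set. This contains Theorems~3 and~5 of TSW.

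\item \textit{Rates.} On a compact feasible set, for every distribution and almost every level, an estimation error $\eps$ causes a value error $O(\eps)$ and a plug-in regret $O((\eps\log^2(1/\eps))^{1/d})$. Raising the level by $\eps$ gives regret $O(\eps)$ (Theorem~\ref{thm:rate}). A safeguarded version of this rule is also consistent at every level, whether or not quantiles are unique (Proposition~\ref{prop:safe}).

\item \textit{Optimality.} Our main result, Theorem~\ref{thm:minimax}, determines three worst-case rates up to constants: $N^{-\kappa}$ for the value, $N^{-\kappa/d}$ for the regret of the best plug-in rule, and $(\log N/N)^\kappa$ for the regret of the best rule of any kind. The exponent $1/d$ is already attained by one fixed distribution on a whole interval of levels (Theorem~\ref{thm:single}). It is therefore also sharp for classical sample average approximation (SAA).

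\item \textit{Application.} The lower bounds apply to the appointment scheduling model of TSW with their cost parameters, where $d$ is the number of appointments (Proposition~\ref{prop:asp}).
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:conv} gives the consistency results and upper bounds, and Section~\ref{sec:sharp} shows that the rates are sharp. Section~\ref{sec:asp} treats appointment scheduling, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app}.

\section{Relevant Literature}\label{sec:lit}

Two lines of work bear on our results: statistical guarantees for contextual optimization, and sample approximation of problems with quantile objectives.

\subsection{Contextual Stochastic Optimization}

Stone (1977) established consistency of local averaging estimates, including estimates of conditional quantiles. Bertsimas and Kallus (2020) used such estimates to minimize conditional expected costs, and Kannan et al.\ (2025) obtained rates for a residual-based alternative. For contextual chance constraints, Rahimian and Pagnoncelli (2023) derived finite-sample feasibility guarantees. Lan et al.\ (2026) calibrate a pretrained rule with a statistical margin and compare it with the best candidate on an interpolation path that satisfies a stricter constraint.

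These results concern expected costs or probabilities of violation. We study the true quantile of the selected decision, which can change sharply after a small change in probability. For this criterion, TSW is the closest work.

\subsection{Sample Approximation of Quantile Objectives}

Without contexts, Ivanov and Kibzun (2017, 2018) studied sample approximations of quantile minimization, including two-stage linear problems, and gave sufficient conditions for their convergence. In the treatment regime literature, Wang et al.\ (2018) and Lei and Qu (2026) obtain rates under smoothness, margin or crossing conditions at the optimum. Without such conditions, worst-case analysis at a prescribed level degenerates. Guggenberger et al.\ (2026) show that in basic treatment choice designs every rule is minimax for quantile regret. This leads us to consider almost every level, or an average over levels. For a single decision, the quantile error integrated over all levels is the Wasserstein distance between the cost distributions, which is well understood (Bobkov and Ledoux, 2019). Our subject is the effect of optimizing over decisions.

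Several of our tools are borrowed. Shifting the probability level of a sample problem is standard for chance constraints (Luedtke and Ahmed, 2008), and Lemma~\ref{lem:sand} is a version of that comparison. Our nondegeneracy condition is modeled on the fully supported problems of Campi and Garatti (2008). The logarithm in our minimax bound comes from a two-point argument in the style of Brown and Low (1996). The digit construction in Lemma~\ref{lem:sets} is related to the classical fact that two Cantor sets can sum to an interval. To our knowledge, the exponent $1/d$, its sharpness and the exact minimax regret are new.

\section{Contextual Quantile Minimization Problem}\label{sec:model}

We recall the model of TSW in Section~\ref{sec:pop} and define the data-driven rules in Section~\ref{sec:sample}.

\subsection{The Population Problem}\label{sec:pop}

Let $\X\subseteq\R^n$ be the nonempty first-stage feasible set, and put $d=1+\dim\operatorname{aff}\X$. The random parameter $\xi$ lies in a closed set $\Xi\subseteq\R^\ell$. The context $Z\in\R^p$ has law $P_Z$, and $P(z)$ is the law of $\xi$ given $Z=z$. The second-stage cost
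\[
f(x,\xi)=\min\{\mathbf q^\top y:\ \mathbf Tx+\mathbf Wy+\mathbf C\xi\ge \mathbf h,\ y\ge0\}
\]
is assumed finite on $\X\times\Xi$. By duality,
\begin{equation}\label{eq:dual}
f(x,\xi)=\max_{1\le j\le J}\{a_j(x)+\beta_j^\top\xi\}
\end{equation}
with affine functions $a_j$. We use \eqref{eq:dual} to define $f$ on $\R^n\times\R^\ell$. It is jointly convex, and $L$-Lipschitz in each argument for some $L\ge1$.

For a law $P$, write $F_P(x,t)=P(f(x,\xi)\le t)$. For a level $\tau\in(0,1)$, define
\[
Q_\tau(x)=\min\{t:F_{P(z)}(x,t)\ge\tau\},\qquad v_\tau=\inf_{x\in\X}Q_\tau(x),\qquad R_\tau(x)=Q_\tau(x)-v_\tau .
\]
We call $R_\tau(x)$ the \emph{regret} of $x$, and denote the optimal set by $\X^\star_\tau$. The dependence on $z$ is suppressed. Quantiles are monotone and commute with the addition of constants. Hence $Q_\tau$ is $L$-Lipschitz in $x$ under every law, and the H\"older assumption of TSW always holds.

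\subsection{Sample Counterparts}\label{sec:sample}

Let $\Ph_N(z)$ be a probability measure that estimates $P(z)$ from data $(Z^i,\xi^i)_{i\le N}$. Replacing $P(z)$ by $\Ph_N(z)$ defines $\Fh$, $\Qh_\tau$, $\vh_\tau$ and the optimal set $\Xh_\tau$. The plug-in rule selects a point of $\Xh_\tau$. The \emph{tightened} rule with margin $\eps$ selects a point of $\Xh_{\tau+\eps}$, and is still evaluated at level $\tau$. The two optimization problems have the same form, so the solution methods of TSW apply to both.

\begin{example}[Local Regression]\label{ex:local}
Take $\Ph_N(z)=\sum_i w_i\delta_{\xi^i}$, where the probability vector $w$ depends only on $z,Z^1,\dots,Z^N$. Kernel weights have this form. So do $k$NN weights, which equal $1/k$ on the $k$ contexts nearest to $z$, with ties broken by index.
\end{example}

We measure estimation error by the largest L\'evy distance between cost distributions. Thus $\Lambda(P,P')\in[0,1]$ is the least $\eps\ge0$ such that
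\begin{equation}\label{eq:levy}
F_P(x,t)\le F_{P'}(x,t+\eps)+\eps\quad\text{and}\quad F_{P'}(x,t)\le F_P(x,t+\eps)+\eps\qquad(x\in\X,\ t\in\R).
\end{equation}
The least value exists by right continuity. It is at most the total variation distance. Since $f(x,\cdot)$ is $L$-Lipschitz, it is also at most $L$ times the Prokhorov distance. We write $\Lambda_N=\Lambda(\Ph_N(z),P(z))$.

\section{Convergence Properties}\label{sec:conv}

Section~\ref{sec:ass} states our assumptions and a basic comparison. Section~\ref{sec:cons} treats consistency, and Section~\ref{sec:rates} treats rates. For sets $S,S'$, let $D(S,S')=\sup_{x\in S}\inf_{x'\in S'}\|x-x'\|$.

\subsection{Assumptions}\label{sec:ass}

The following assumptions are used only where they are named.

\begin{assumption}\label{as:compact}
$\X$ is closed and bounded.
\end{assumption}

\begin{assumption}\label{as:holder}
The data are independent copies of $(Z,\xi)$. For some $H>0$ and $s\in(0,1]$, we have $\Lambda(P(z),P(z'))\le H\|z-z'\|^s$ for all $z,z'$ in the support of $P_Z$.
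\end{assumption}

Assumption~\ref{as:holder} limits how the law changes with the context, but places no restriction on its shape. It holds, for example, if $\xi$ is an $s$-H\"older function of $Z$ plus independent noise of any distribution. We put $\kappa=s/(2s+p)$.

The sensitivity of the objective to the level is measured by
\[
\Delta_\tau(\eps)=\sup_{x\in\X}\{Q_{\tau+\eps}(x)-Q_{\tau-\eps}(x)\}.
\]
Lemma~\ref{lem:sand} bounds the plug-in regret by this quantity. Its bounds for the value and for the tightened rule involve only the monotone function $\tau\mapsto v_\tau$.

\begin{lemma}\label{lem:sand}
If $\Lambda_N\le\eps$ and $2\eps<\min\{\tau,1-\tau\}$, then
\begin{enumerate}
\item[(a)] $|\vh_\tau-v_\tau|\le v_{\tau+\eps}-v_{\tau-\eps}+\eps$;
\item[(b)] $\sup_{x\in\X}|\Qh_\tau(x)-Q_\tau(x)|\le\Delta_\tau(\eps)+\eps$, and $R_\tau\le2\Delta_\tau(\eps)+2\eps$ on $\Xh_\tau$;
\item[(c)] $R_\tau\le v_{\tau+2\eps}-v_\tau+2\eps$ on $\Xh_{\tau+\eps}$.
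\end{enumerate}
\end{lemma}

\subsection{Almost-Sure Convergence and Convergence in Probability}\label{sec:cons}

Call $\tau$ \emph{regular at $z$} if $\Delta_\tau(\eps)\to0$ as $\eps\downarrow0$. Each of uncountably many decisions and contexts may have its own levels at which the quantile is not unique. Theorem~\ref{thm:cons} shows that only countably many levels need to be excluded, even if $\X$ is unbounded.

\begin{theorem}\label{thm:cons}
Let $\X$ and the law of $(Z,\xi)$ be arbitrary.
\begin{enumerate}
\item[(a)] There is a countable set $E\subset(0,1)$, depending only on $f$ and this law, such that every $\tau\notin E$ is regular at $P_Z$-a.e.\ $z$.
\item[(b)] Suppose that $\tau$ is regular at $z$ and that $\Ph_N(z)\to P(z)$ weakly, almost surely. Then, almost surely, $\Qh_\tau\to Q_\tau$ uniformly on $\X$, and
\[
\text{(i) }\ \vh_\tau\to v_\tau,\qquad \text{(ii) }\ \sup_{x\in\Xh_\tau}R_\tau(x)\to0,
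\]
where an empty supremum is zero. Under Assumption~\ref{as:compact}, also (iii) $D(\Xh_\tau,\X^\star_\tau)\to0$. The statement remains true with ``in probability'' in place of ``almost surely'' throughout.
\item[(c)] Under Assumption~\ref{as:compact}, $\tau$ is regular at $z$ if and only if the $\tau$-quantile of $f(x,\xi)$ under $P(z)$ is unique for every $x\in\X$.
\end{enumerate}
\end{theorem}

\begin{remark}
TSW assume that $\Ph_N(z)(A)\to P(z)(A)$ for each measurable $A$. Applied to the countably many finite intersections of rational open balls, this gives weak convergence (Billingsley, 1999, Theorem~2.2), by a subsequence argument in the case of convergence in probability. Parts (b) and (c) therefore imply their Theorems~3 and~5, without the hypotheses of integrability, H\"older continuity and convergence of check losses.
\end{remark}

\subsection{Rates of Convergence}\label{sec:rates}

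If we exclude a null set of levels instead of a countable one, the convergence has a rate that does not depend on the distribution. Theorem~\ref{thm:rate} is deterministic, so it applies to any estimator and to dependent data.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:compact} hold, and let the law of $(Z,\xi)$ be arbitrary. For Lebesgue-a.e.\ $\tau$ and $P_Z$-a.e.\ $z$, there are $C<\infty$ and $\eps_0>0$, independent of the estimator and the data, such that $\Lambda_N\le\eps$ with $\eps\in(0,\eps_0]$ implies
\begin{enumerate}
\item[(a)] $|\vh_\tau-v_\tau|\le C\eps$;
\item[(b)] $\sup_{x\in\X}|\Qh_\tau(x)-Q_\tau(x)|+\sup_{x\in\Xh_\tau}R_\tau(x)\le C\big(\eps\log^2(1/\eps)\big)^{1/d}$;
\item[(c)] $\sup_{x\in\Xh_{\tau+\eps}}R_\tau(x)\le C\eps$.
\end{enumerate}
\end{theorem}

A decision-maker cannot know whether the chosen level is exceptional. To cover this case, define the \emph{safeguarded} rule with margin $\eps$. It solves the sample problem at the level
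\[
\tau'=\begin{cases}\tau+\eps&\text{if }\vh_{\tau+\eps}-\vh_{\tau-\eps}\le\sqrt\eps,\\ \tau-\eps&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:safe}
Let Assumption~\ref{as:compact} hold, and use margins $\eps_N\to0$. On any sample path with $\Lambda_N\le\eps_N$ for all large $N$, and for every $\tau\in(0,1)$,
\[
\vh_{\tau'}\to v_\tau,\qquad \sup_{x\in\Xh_{\tau'}}R_\tau(x)\to0,\qquad D(\Xh_{\tau'},\X_\tau^\star)\to0 .
\]
If $v$ has a finite derivative at $\tau$, the first two errors are $O(\eps_N)$.
\end{proposition}

For $k$NN weights, these results give explicit rates for any distribution of the context.

\begin{corollary}\label{cor:knn}
Let Assumptions~\ref{as:compact} and~\ref{as:holder} hold. Use $k$NN weights with $k=\lceil N^{2\kappa}(\log N)^{1-2\kappa}\rceil$, and put $\bar\eps_N=(\log N/N)^\kappa$. For $P_Z$-a.e.\ $z$, almost surely, $\Lambda_N=O(\bar\eps_N)$. Hence, for a.e.\ $\tau$ and $P_Z$-a.e.\ $z$, almost surely,
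\[
|\vh_\tau-v_\tau|=O(\bar\eps_N),\qquad \sup_{x\in\Xh_\tau}R_\tau(x)=O\big((\bar\eps_N\log^2N)^{1/d}\big).
\]
Theorem~\ref{thm:rate}(c) and Proposition~\ref{prop:safe} apply to any margins $\eps_N\to0$ with $\eps_N/\bar\eps_N\to\infty$.
\end{corollary}

\section{Optimality of the Rates}\label{sec:sharp}

We now show that the difference between parts (b) and (c) of Theorem~\ref{thm:rate} is real. The lower bounds hold for every program that satisfies the following condition, which involves $f$, $\X$ and $\Xi$ but no distribution.

\begin{assumption}\label{as:full}
We have $d\ge2$. There are a point $\bar x$ in the interior of $\X$ relative to $\operatorname{aff}\X$, a number $\bar t$, and scenarios $\zeta^1,\dots,\zeta^d\in\operatorname{int}\Xi$ and $\zeta^\infty\in\Xi$ with the following properties.
\begin{enumerate}
\item[(a)] For each $j\le d$, we have $f(\bar x,\zeta^j)=\bar t$, and $f$ is affine near $(\bar x,\zeta^j)$ with a nonzero gradient in $\xi$.
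\item[(b)] Let $g_j$ be the gradient in $x$ at $(\bar x,\zeta^j)$, projected onto the direction space of $\operatorname{aff}\X$. Then $g_1,\dots,g_d$ are affinely independent, and $\sum_j\lambda_jg_j=0$ for some positive $\lambda_j$ with sum one.
\item[(c)] $\inf_{x\in\X}f(x,\zeta^\infty)>\bar t$.
\end{enumerate}
\end{assumption}

Conditions (a) and (b) say that $(\bar x,\bar t)$ is a nondegenerate optimal vertex of the scenario problem $\min\{t:f(x,\zeta^j)\le t,\ j\le d\}$. Condition (c) says that some scenario costs more than $\bar t$ under every decision.

\subsection{Worst-Case Rates}

Let $\mathcal M$ be the class of laws on $[0,1]^p\times\Xi$ under which $Z$ is uniform and Assumption~\ref{as:holder} holds with given $H$ and $s$. Fix $z\in[0,1]^p$ and a compact interval $I\subset(0,1)$ of positive length, which may be arbitrarily short. A \emph{rule} is a measurable, possibly randomized, map from the data and a level $\tau\in I$ to a decision $\xh_\tau\in\X$. Its risk is
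\[
\mathcal R_N(\xh)=\sup_{\mathcal M}\int_I\E\,R_\tau(\xh_\tau)\,d\tau .
\]

\begin{theorem}\label{thm:minimax}
Let $\Xi$ be compact, and let Assumptions~\ref{as:compact} and~\ref{as:full} hold. There are constants $0<c<C<\infty$, depending only on the program, $I$, $H$, $s$ and $p$, such that the following hold for all large $N$.
\begin{enumerate}
\item[(a)] \textup{(Value.)} With the infimum taken over all estimators $\widetilde v$,
\[
cN^{-\kappa}\le\inf_{\widetilde v}\sup_{\mathcal M}\int_I\E|\widetilde v_\tau-v_\tau|\,d\tau\le CN^{-\kappa}.
\]
The plug-in value with $k$NN weights and $k=\lceil N^{2\kappa}\rceil$ attains the upper bound.
\item[(b)] \textup{(Plug-in decisions.)} With these weights, the plug-in rule has $\mathcal R_N\le CN^{-\kappa/d}$. Conversely, take any sequence of weights as in Example~\ref{ex:local} with $\max_iw_i\to0$ in probability. Then, for all large $N$ and every selection from $\Xh_\tau$, the plug-in rule has
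\[
\mathcal R_N\ge cN^{-\kappa/d}.
\]
\item[(c)] \textup{(Best decisions.)} With the infimum taken over all rules,
\[
c\Big(\frac{\log N}{N}\Big)^{\kappa}\le\inf_{\xh}\mathcal R_N(\xh)\le C\Big(\frac{\log N}{N}\Big)^{\kappa}.
\]
The tightened rule attains the upper bound, with the weights of Corollary~\ref{cor:knn} and margin $A\bar\eps_N$ for a suitable constant $A$.
\end{enumerate}
The upper bounds do not require Assumption~\ref{as:full}.
\end{theorem}

Thus, to reach risk $r$, the plug-in rule needs a sample of order $r^{-d/\kappa}$, whereas the tightened rule needs only $r^{-1/\kappa}\log(1/r)$.

The idea behind (b) is as follows. The pairs $(x,t)$ form a $d$-dimensional set, so a grid of mesh $\delta$ has about $\delta^{-d}$ points. We construct a law under which these points are nearly optimal at levels spaced $\delta^d$ apart. At each point, the cost distribution has a gap of order $\delta$ just above the quantile. An optimistic error of order $\delta^d$ makes the plug-in rule choose a decision suited to a slightly lower level. The true $\tau$-quantile of that decision lies on the far side of the gap.

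\begin{remark}\label{rem:fixed}
The average over levels cannot be omitted. Under the hypotheses of Theorem~\ref{thm:minimax}, there is $c>0$ such that $\sup_{\mathcal M}\E\,R_\tau(\xh_\tau)\ge c$ for every fixed $\tau$, every $N$ and every rule. See Appendix~\ref{app:fixed}.
\end{remark}

\subsection{A Fixed Distribution}

The hardest law in Theorem~\ref{thm:minimax} changes with $N$. The next theorem shows that the exponent in Theorem~\ref{thm:rate}(b) cannot be improved for a fixed law either.

\begin{theorem}\label{thm:single}
Let Assumptions~\ref{as:compact} and~\ref{as:full} hold. Let $k_N\le N$ tend to infinity, and let $\psi_N>0$ tend to zero. There are a compactly supported law of $\xi$, an interval $I'\subset I$ of positive length, a constant $\pi_0>0$ and an infinite set of sample sizes with the following property. If the data are i.i.d., $\xi$ is independent of $Z$, and the weights are $k$NN weights with $k=k_N$, then
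\[
\Pr\Big(\min_{x\in\Xh_\tau}R_\tau(x)\ge\psi_N\,k_N^{-1/(2d)}\Big)\ge\pi_0
\]
for each such $N$, every $\tau\in I'$ and every $z$. Moreover, $\tau\mapsto v_\tau$ is affine on $I'$.
\end{theorem}

For this law, $\Lambda_N=O_P(k_N^{-1/2})$ by Lemma~\ref{lem:dev} below. The costs are bounded, and by Theorem~\ref{thm:cons} the quantiles of all decisions are unique at all but countably many levels. The slow rate therefore occurs under the regularity assumptions of TSW. The case $k_N=N$ is classical SAA.

\section{Application to Appointment Scheduling}\label{sec:asp}

In the application of TSW, a session of length $T$ is divided among $n\ge2$ appointments with random durations $\xi$. Thus $\X=\{x\ge0:\sum_ix_i=T\}$ and $d=n$. Let $c^u,c^w,c^o>0$ be the unit costs of idling, waiting and overtime. The dual form of the cost (TSW, Appendix~B) is $f(x,\xi)=\max_{y\in\Pi}y^\top(\xi-x)$, where
\[
\Pi=\{y\in\R^n:\ y_i\ge-c^u\ (i\le n),\ \ y_i\le y_{i+1}+c^w\ (i<n),\ \ y_n\le c^o\}.
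\]

\begin{proposition}\label{prop:asp}
Let $\Xi=[0,2T]^n$. Assumption~\ref{as:full} holds whenever
\[
\sum_{i=1}^{n-1}\frac{c^w}{c^u+c^o+ic^w}<1 .
\]
For the ratios $c^u:c^w:c^o=0.5:1:10$ used by TSW, this covers $2\le n\le19$.
\end{proposition}

For instance, take six appointments and one Lipschitz context, so that $\kappa=1/3$. The risk of the best plug-in rule is of order $N^{-1/18}$, and that of the tightened rule is of order $(\log N/N)^{1/3}$. These are worst-case statements. The laws that attain them have many gaps in their support, and we make no such claim for the lognormal durations in the experiments of TSW.

\section{Conclusion}\label{sec:concl}

Outside a countable set of levels, contextual quantile minimization is consistent whenever the conditional distribution is estimated consistently in the weak sense. On compact feasible sets, it also has distribution-free rates at almost every level. The sample optimal value converges at the minimax rate, but sample decisions can lose a factor $d$ in the exponent. A small increase in the level removes this loss and is minimax optimal.

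Some questions remain. The optimal margin uses $H$ and $s$, and we have not studied adaptation to them. For a fixed law, Theorems~\ref{thm:rate} and~\ref{thm:single} match in the exponent but differ by a logarithmic factor. It would also be useful to identify the exact exponent for programs that fail Assumption~\ref{as:full}.

\appendix
\section{Mathematical Proofs}\label{app}

We repeatedly use the equivalence of $Q_\tau(x)\le t$ and $F_{P(z)}(x,t)\ge\tau$, and its sample analogue. Unnumbered constants $c,C>0$ may change from line to line.

\subsection{Proof of Lemma~\ref{lem:sand}}

Apply \eqref{eq:levy} at $t=Q_{u+\eps}(x)$ and at $t=\Qh_u(x)$. For every level $u\in(\eps,1-\eps)$, this gives
\begin{equation}\label{eq:sand}
Q_{u-\eps}(x)-\eps\le\Qh_u(x)\le Q_{u+\eps}(x)+\eps\qquad(x\in\X).
\end{equation}
Taking $u=\tau$ yields the uniform bound in (b), and taking infima yields (a). The regret of a minimizer is at most twice the uniform error, which completes (b). For $x\in\Xh_{\tau+\eps}$, the choice $u=\tau+\eps$ gives $Q_\tau(x)\le\vh_{\tau+\eps}+\eps\le v_{\tau+2\eps}+2\eps$, which is (c). \qed

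\subsection{Proof of Theorem~\ref{thm:cons}}

(a) For $b\in(-\infty,\infty]^J$, let $S(b)=\{\xi:\beta_j^\top\xi\le b_j\text{ for all }j\}$ and $G(b;z)=P(z)(S(b))$. Let $\mathcal B=(\mathbb Q\cup\{\infty\})^J$, and let $E$ consist of the levels that are atoms of one of the random variables $G(b;Z)$, $b\in\mathcal B$. This set is countable. If $\tau\notin E$, then for $P_Z$-a.e.\ $z$ we have $G(b;z)\ne\tau$ for all $b\in\mathcal B$. Fix such a $z$.

Suppose that $\lim_{\eps\downarrow0}\Delta_\tau(\eps)>\delta>0$. For large $m$, choose $x_m$ with $Q_{\tau+1/m}(x_m)>t_m+\delta$, where $t_m=Q_{\tau-1/m}(x_m)$. Put $b^m_j=t_m-a_j(x_m)$. By \eqref{eq:dual},
\[
G(b^m;z)\ge\tau-1/m,\qquad G(b^m+\delta\one;z)<\tau+1/m .
\]
Pass to a subsequence with $b^m\to b\in[-\infty,\infty]^J$. The first inequality excludes $b_j=-\infty$. Choose $b'\in\mathcal B$ with $b'_j\in(b_j,b_j+\delta)$ if $b_j$ is finite, and $b'_j=\infty$ otherwise. Pointwise in $\xi$,
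\[
\limsup_m\one_{S(b^m)}\le\one_{S(b')}\le\liminf_m\one_{S(b^m+\delta\one)} .
\]
Fatou's lemma and its reverse give $\tau\le G(b';z)\le\tau$, a contradiction.

(b) The Prokhorov distance metrizes weak convergence, so $\Lambda_N\to0$ in the assumed mode. Lemma~\ref{lem:sand}(b) gives uniform convergence, and hence (i) and (ii). Let $\X$ be compact and $r>0$. The continuous function $R_\tau$ is bounded away from zero on the compact set $\{x\in\X:\operatorname{dist}(x,\X_\tau^\star)\ge r\}$. Thus (ii) implies (iii).

(c) As $\eps\downarrow0$, the continuous functions $Q_{\tau+\eps}-Q_{\tau-\eps}$ decrease pointwise to the length of the interval of $\tau$-quantiles. By Dini's theorem, they converge uniformly to zero if and only if this length is zero at every $x$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Fix $z$ and a compact interval $I\subset(0,1)$. Choose $\eps_1>0$ so that $I_1=I+[-2\eps_1,2\eps_1]$ lies in $(0,1)$. The number $B=\sup_{x\in\X}\{Q_{\max I_1}(x)-Q_{\min I_1}(x)\}$ is finite by continuity and compactness. For nondecreasing $g$ and $\eps\le2\eps_1$, a change of variables gives
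\begin{equation}\label{eq:mono}
\int_I\{g(\tau+\eps)-g(\tau-\eps)\}\,d\tau\le2\eps\,\{g(\max I_1)-g(\min I_1)\}.
\end{equation}
For $r\in(0,1]$, the set $\X$ has an $r$-net $\mathcal N\subseteq\X$ with at most $Cr^{1-d}$ points. By Lipschitz continuity,
\[
\Delta_\tau(\eps)\le2Lr+\sum_{x\in\mathcal N}\{Q_{\tau+\eps}(x)-Q_{\tau-\eps}(x)\}.
\]
Hence \eqref{eq:mono} implies
\begin{equation}\label{eq:net}
\int_I(\Delta_\tau(\eps)-2Lr)_+\,d\tau\le CB\eps\, r^{1-d}.
\end{equation}
For large $m$, take $\eps=2^{-m}$ and $r=(m^22^{-m})^{1/d}$. By Markov's inequality, the levels in $I$ with $\Delta_\tau(\eps)>(2L+1)r$ have measure at most $CB/m^2$. Apply the Borel--Cantelli lemma, and exhaust $(0,1)$ by countably many intervals $I$. Since the monotone function $v$ also has a finite derivative almost everywhere, for a.e.\ $\tau$ we obtain
\begin{equation}\label{eq:good}
\limsup_m\frac{\Delta_\tau(2^{-m})}{(m^22^{-m})^{1/d}}<\infty,\qquad
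\limsup_m2^m\big(v_{\tau+2^{-m}}-v_{\tau-2^{-m}}\big)<\infty .
\end{equation}

Each $Q_\tau(x)$ is jointly measurable in $(\tau,z)$, and extrema over $\X$ can be taken over a countable dense subset. The set of pairs satisfying \eqref{eq:good} is therefore measurable. By Fubini's theorem, \eqref{eq:good} holds for a.e.\ $\tau$ and $P_Z$-a.e.\ $z$. At such a pair, monotonicity in $\eps$ gives $\Delta_\tau(\eps)=O((\eps\log^2(1/\eps))^{1/d})$ and $v_{\tau+2\eps}-v_{\tau-2\eps}=O(\eps)$. Lemma~\ref{lem:sand} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:safe}}

Write $\eps=\eps_N$. By \eqref{eq:sand}, $Q_{\tau-2\eps}-\eps\le\Qh_{\tau-\eps}\le Q_\tau+\eps$ for large $N$. Quantiles are left continuous in the level, so Dini's theorem gives $\Qh_{\tau-\eps}\to Q_\tau$ uniformly. In either branch of the rule, each $x\in\Xh_{\tau'}$ satisfies
\[
\vh_{\tau-\eps}\le\Qh_{\tau-\eps}(x)\le\vh_{\tau'}\le\vh_{\tau-\eps}+\sqrt\eps .
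\]
This proves the first two limits, and the third follows as in Theorem~\ref{thm:cons}(b). Next, \eqref{eq:sand} places both $\vh_{\tau-\eps}$ and $\vh_{\tau+\eps}$ in $[v_{\tau-2\eps}-\eps,\,v_{\tau+2\eps}+\eps]$. If $v$ has a finite derivative at $\tau$, this interval has length $O(\eps)$. Then $\tau'=\tau+\eps$ for large $N$, the value error is $O(\eps)$, and Lemma~\ref{lem:sand}(c) bounds the regret. \qed

\subsection{Proof of Corollary~\ref{cor:knn}}

We first record a standard bound for weighted empirical processes.

\begin{lemma}\label{lem:dev}
Let the $\xi^i$ be independent with laws $P_i$, let $w$ be a fixed probability vector, and put
\[
K=\sup_{x\in\X,\,t\in\R}\Big|\sum_iw_i\big(\one\{f(x,\xi^i)\le t\}-F_{P_i}(x,t)\big)\Big|.
\]
There is $C_f$, depending only on $f$, such that $\E K\le C_f\|w\|_2$ and $\Pr(K>(C_f+u)\|w\|_2)\le\exp(-2u^2)$ for all $u>0$.
\end{lemma}

\begin{proof}
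If $(x_m,t_m)\to(x,t)$ with $t_m\ge t+L\|x_m-x\|$, the indicators converge pointwise. So the supremum can be taken over a countable set. By \eqref{eq:dual}, the sets $\{f(x,\cdot)\le t\}$ are preimages of lower orthants of $\R^J$ under one linear map, and their VC dimension is at most $J$. For every probability measure $\mu$, their $L^2(\mu)$ covering number at radius $r<1$ is thus at most $(C/r)^{CJ}$ (van der Vaart and Wellner, 1996, Theorem~2.6.4).

After symmetrization, and given the $\xi^i$, the process is sub-Gaussian for $\|w\|_2$ times the $L^2(\mu)$ metric, where $\mu=\sum_iw_i^2\delta_{\xi^i}/\|w\|_2^2$. Dudley's entropy integral gives the bound on $\E K$. Changing $\xi^i$ changes $K$ by at most $w_i$, so McDiarmid's inequality gives the tail bound.
\end{proof}

For $P_Z$-a.e.\ $z$, there is $c_z>0$ with $\Pr(\|Z-z\|\le h)\ge c_zh^p$ for all $h\le1$ (Devroye, 1981, Lemma~2.2). For the uniform law on $[0,1]^p$, this holds at every point of the cube with a constant depending only on $p$. Suppose that $h=(2k/(c_zN))^{1/p}\le1$. The expected number of contexts within distance $h$ of $z$ is at least $2k$. By the Chernoff bound, there are at least $k$ of them outside an event of probability at most $\exp(-k/4)$. In that case, averaging \eqref{eq:levy} over the $k$ neighbors gives
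\begin{equation}\label{eq:knn}
\Lambda_N\le K+H\big(2k/(c_zN)\big)^{s/p}.
\end{equation}
Here $K$ is as in Lemma~\ref{lem:dev}, applied conditionally on the contexts with $P_i=P(Z^i)$ and $\|w\|_2=k^{-1/2}$. For the stated $k$, take $u=\sqrt{\log N}$. Both terms in \eqref{eq:knn} are then $O(\bar\eps_N)$. So, for a constant $A$ and all large $N$,
\begin{equation}\label{eq:tail}
\Pr(\Lambda_N>A\bar\eps_N)\le2N^{-2}.
\end{equation}
The Borel--Cantelli lemma and Theorem~\ref{thm:rate} complete the proof. \qed

\subsection{Construction of the Hard Distributions}\label{app:hard}

This subsection prepares the proofs of Theorems~\ref{thm:minimax} and~\ref{thm:single}. Assumptions~\ref{as:compact} and~\ref{as:full} are in force. Relabel the scenarios so that $\lambda_1\le1/2$, and put $U=2d+2$.

\textit{Step 1: coordinates.} For $\sigma>0$, define
\[
b_j(x,t)=\frac{\lambda_j}{\sigma}\big(t-\bar t-g_j^\top(x-\bar x)\big),\qquad\text{so that}\qquad t=\bar t+\sigma\sum_{j=1}^db_j(x,t).
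\]
The $g_j$ span the direction space of $\operatorname{aff}\X$. Hence $b=(b_1,\dots,b_d)$ is an affine bijection from $\operatorname{aff}\X\times\R$ onto $\R^d$. Choose $e_j\in\R^\ell$ along which $f(\bar x,\cdot)$ has slope one at $\zeta^j$, and let $\zeta^j(u)=\zeta^j+\sigma ue_j/\lambda_j$ for $u\in[0,U]$. By joint convexity, for every $x\in\X$,
\begin{equation}\label{eq:minor}
f(x,\zeta^j(u))\ge\bar t+g_j^\top(x-\bar x)+\sigma u/\lambda_j .
\end{equation}
Fix $\sigma$ so small that:
\begin{itemize}
\item all the points $\zeta^j(u)$ lie in $\Xi$;
\item $t_{\max}:=\bar t+\sigma dU<\min_{x\in\X}f(x,\zeta^\infty)$;
\item if $b(x,t)\in[0,U]^d$, then $x\in\X$ and \eqref{eq:minor} is an equality for all $j$ and $u$.
\end{itemize}
Then $f(x,\zeta^j(u))\le t$ implies $u\le b_j(x,t)$, and the converse holds when $b(x,t)\in[0,U]^d$.

\textit{Step 2: distributions.} Let $S_1,\dots,S_d\subseteq[0,U]$ be compact sets that contain $0$. For $u\ge0$, put $\fl{u}=\max(S_j\cap[0,u])$. This function is nondecreasing, and it is right continuous because $S_j$ is closed. It is therefore the distribution function of a measure on $[0,U]$ of mass $\max S_j$. Let $\nu_j$ be the image of that measure under $u\mapsto\zeta^j(u)$.

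Put $\theta_0=\min I$, and fix $\gamma>0$ with $\gamma(dU+2)<\min\{\theta_0/d,|I|\}$. For $\theta\in[\theta_0,\theta_0+\gamma]$, define
\[
P_\theta=\frac\theta d\sum_{j=1}^d\delta_{\zeta^j}+\gamma\sum_{j=1}^d\nu_j+\Big(1-\theta-\gamma\sum_{j=1}^d\max S_j\Big)\delta_{\zeta^\infty},
\]
and write $F_\theta=F_{P_\theta}$. The last coefficient is at least $1-\max I>0$. Only the masses of $d+1$ distinct atoms vary with $\theta$, and these masses are bounded below. Thus
\begin{equation}\label{eq:div}
\operatorname{TV}(P_\theta,P_{\theta'})\le|\theta-\theta'|,\qquad\chi^2(P_\theta\,\|\,P_{\theta_0})\le C(\theta-\theta_0)^2 .
\end{equation}
Let $x\in\X$, $t\le t_{\max}$ and $b=b(x,t)$. If some $b_j$ is negative, Step~1 gives $F_\theta(x,t)\le\theta(1-1/d)+\gamma dU<\theta_0-\gamma$. Step~1 therefore yields
\begin{align}
F_\theta(x,t)\ge\theta_0-\gamma\ &\Longrightarrow\ b\ge0,\label{eq:P1}\\
b\ge0\ &\Longrightarrow\ F_\theta(x,t)\le\theta+\gamma\sum_j\fl{b_j},\quad\text{with equality if }b\in[0,U]^d.\label{eq:P2}
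\end{align}
Neither $\sigma$, $\gamma$ nor the constant in \eqref{eq:div} depends on the sets $S_j$.

\textit{Step 3: choice of the sets.} We need sets with wide gaps whose sum contains an interval.

\begin{lemma}\label{lem:sets}
Let $M_1,M_2,\ldots\ge2U$ be integers. Put $r_0=1$ and
\[
r_m=(M_1\cdots M_m)^{-d},\qquad\eta_m=Ur_m,\qquad\delta_m=\frac{r_{m-1}}{2M_m}.
\]
There are $\alpha\in[d,2d]$ and compact sets $S_j\subseteq[0,U]$ containing $0$ such that $S_1+\dots+S_d\supseteq[\alpha,\alpha+1]$. Moreover, for all $j$ and $m$, the distance between any two points of $S_j$ is either at most $\eta_m$ or at least $\delta_m$.
\end{lemma}

\begin{proof}
With $i$ ranging over integers, define
\[
A_j(M)=\{i(M^{-1}+M^{-j-1}):0\le i<M\}\quad(j<d),\qquad A_d(M)=\{i/M:0\le i<(d+1)M\}.
\]
These are $1/M$-separated subsets of $[0,d+1]$. Any $y\in[0,1]$ can be written as $y=\sum_{j=0}^{d-1}i_jM^{-j-1}+M^{-d}y'$, with integers $0\le i_j<M$ and $y'\in[0,1]$. Hence
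\begin{equation}\label{eq:digits}
d+y=\sum_{j=1}^{d-1}i_j(M^{-1}+M^{-j-1})+\frac{dM+i_0-\sum_{j=1}^{d-1}i_j}{M}+M^{-d}y'\ \in\ \sum_{j=1}^dA_j(M)+M^{-d}y'.
\end{equation}
Let $S_j=\{\sum_{m\ge1}r_{m-1}u_m:u_m\in A_j(M_m)\}$ and $\alpha=d\sum_{m\ge0}r_m$. Each $S_j$ is compact and contains $0$. Since $\sum_{i\ge m}r_i\le2r_m$, we have $S_j\subseteq[0,U]$ and $\alpha\in[d,2d]$. Apply \eqref{eq:digits} to $y$ with $M_1$, to its remainder with $M_2$, and so on. Multiplying the $m$th identity by $r_{m-1}$ and summing gives $\alpha+y\in\sum_jS_j$.

The terms of an expansion after the $m$th sum to a number in $[0,\eta_m]$. So two points whose first $m$ digits agree are within $\eta_m$ of each other. If the digits first differ at position $i\le m$, the distance is at least
\[
\frac{r_{i-1}}{M_i}-Ur_i=\frac{r_{i-1}}{M_i}\big(1-UM_i^{1-d}\big)\ge\delta_i\ge\delta_m .\qedhere
\]
\end{proof}

With these sets, let $I'=\theta_0+\gamma[\alpha+\frac12,\alpha+1]$. This is a subinterval of $I$ of length $\gamma/2$. For $\tau\in I'$ and $\theta\in[\theta_0,\theta_0+\gamma/2]$, the optimal value under $P_\theta$ is
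\begin{equation}\label{eq:value}
v_\tau(P_\theta)=\bar t+\sigma(\tau-\theta)/\gamma .
\end{equation}
Indeed, $(\tau-\theta)/\gamma\in[\alpha,\alpha+1]$ is the sum of the coordinates of some $b\in\prod_jS_j$, and the equality in \eqref{eq:P2} gives ``$\le$''. Conversely, if $t\le t_{\max}$ and $F_\theta(x,t)\ge\tau$, then \eqref{eq:P1} and \eqref{eq:P2} give $\tau\le\theta+\gamma(t-\bar t)/\sigma$.

\textit{Step 4: the cost of a small shortfall.} The next lemma is the source of both regret lower bounds.

\begin{lemma}\label{lem:gap}
Use the sets of Lemma~\ref{lem:sets}. Fix $m$ and $\tau\in I'$, and put $v=v_\tau(P_{\theta_0})$. Suppose that $x\in\X$ and $t$ satisfy
\[
t\le v-2d\sigma\eta_m,\qquad F_{\theta_0}(x,t)\ge\tau-\gamma\delta_m/4 .
\]
Then the regret of $x$ under $P_{\theta_0}$ exceeds $\sigma\delta_m/2$.
\end{lemma}

\begin{proof}
Let $y=(\tau-\theta_0)/\gamma$ and $t'=v+\sigma\delta_m/2\le t_{\max}$. Put $b=b(x,t)$ and $b'=b(x,t')$. By \eqref{eq:P1}--\eqref{eq:value}, we have $b'\ge b\ge0$ and
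\[
y-\delta_m/4\le\sum_j\fl{b_j}\le\sum_jb_j\le y-2d\eta_m,\qquad\sum_jb_j'=y+\delta_m/2 .
\]
The nonnegative numbers $\fl{b_j'}-\fl{b_j}$ therefore sum to at most $3\delta_m/4$. Each is a distance between two points of $S_j$, so each is at most $\eta_m$. By \eqref{eq:P2}, $F_{\theta_0}(x,t')\le\theta_0+\gamma(y-d\eta_m)<\tau$. The $\tau$-quantile at $x$ thus exceeds $t'$.
\end{proof}

\textit{Step 5: local regression is optimistic with positive probability.} Let $P(z')=P_{\theta(z')}$, where $\theta(\cdot)$ takes values in $[\theta_0,\theta_0+\gamma]$ and $\theta(z)=\theta_0$. For weights as in Example~\ref{ex:local}, put
\[
\rho=\|w\|_2+\sum_iw_i\big(\theta(Z^i)-\theta_0\big).
\]

\begin{lemma}\label{lem:opt}
There are constants $0<c_0\le1\le C_0$ and $\pi_0>0$, depending only on $f$ and $I$, with the following property. Take any sets $S_j$ as in Step~2 and any fixed $(x,t)$ with $b(x,t)\in[0,U]^d$. Given the contexts, with probability at least $\pi_0$,
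\[
\Fh(x,t)\ge F_{\theta_0}(x,t)+c_0\rho\qquad\text{and}\qquad\sup_{\X\times\R}|\Fh-F_{\theta_0}|\le C_0\rho .
\]
\end{lemma}

\begin{proof}
By the equality in \eqref{eq:P2}, $\Fh(x,t)-F_{\theta_0}(x,t)=\sum_iw_i(\theta(Z^i)-\theta_0)+Y$. Here $Y$ is a $w$-weighted sum of independent centered Bernoulli variables whose success probabilities lie in $I$. Hence $c\|w\|_2^2\le\E Y^2\le\|w\|_2^2$ and $\E Y^4\le3\|w\|_2^4$. H\"older's inequality gives
\[
\E Y_+=\tfrac12\E|Y|\ge\tfrac12(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge c\|w\|_2 .
\]
The Paley--Zygmund inequality for $Y_+$ now gives $\Pr(Y\ge c_0\|w\|_2)\ge2\pi_0$ for suitable $c_0\le1$ and $\pi_0$. On this event the first inequality holds. By \eqref{eq:div} and Lemma~\ref{lem:dev}, the second fails with probability at most $\pi_0$ when $C_0$ is large.
\end{proof}

Put $C_1=2d\gamma/c_0$ and $c_1=\gamma/(4C_0)$.

\begin{lemma}\label{lem:plug}
Use the sets of Lemma~\ref{lem:sets}, and fix $m$ and $\tau\in I'$. Suppose that the contexts satisfy $C_1\eta_m\le\rho\le c_1\delta_m$. Then, with conditional probability at least $\pi_0$, every point of $\Xh_\tau$ has regret greater than $\sigma\delta_m/2$.
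\end{lemma}

\begin{proof}
The hypothesis implies $2d\eta_m\le\delta_m/4\le1/2$. So some $b\in\prod_jS_j$ has coordinate sum $(\tau-\theta_0)/\gamma-2d\eta_m$. The corresponding pair $(x,t)$ satisfies $t=v_\tau-2d\sigma\eta_m$ and $F_{\theta_0}(x,t)=\tau-2d\gamma\eta_m$. On the event of Lemma~\ref{lem:opt}, $\Fh(x,t)\ge\tau$, so $\vh_\tau\le t$. On the same event, each $\xh\in\Xh_\tau$ has
\[
F_{\theta_0}(\xh,\vh_\tau)\ge\Fh(\xh,\vh_\tau)-C_0\rho\ge\tau-\gamma\delta_m/4 .
\]
Apply Lemma~\ref{lem:gap} to $(\xh,\vh_\tau)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\textit{Step 1: upper bounds.} All regrets and value errors, and the number $B$ in \eqref{eq:net}, are bounded by the oscillation of $f$ on $\X\times\Xi$. Suppose first that $0<\Lambda_N\le\eps_1$. Combine Lemma~\ref{lem:sand} with \eqref{eq:mono} and \eqref{eq:net}, taking $\eps=\Lambda_N$ and $r=\Lambda_N^{1/d}$. This gives
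\[
\int_I|\vh_\tau-v_\tau|\,d\tau\le C\Lambda_N,\qquad\int_IR_\tau(\xh_\tau)\,d\tau\le C\Lambda_N^{1/d}
\]
for every plug-in selection, uniformly over $\mathcal M$. By boundedness, these inequalities also hold when $\Lambda_N>\eps_1$, with a larger $C$. They are trivial when $\Lambda_N=0$. For $k=\lceil N^{2\kappa}\rceil$, inequality \eqref{eq:knn} and Lemma~\ref{lem:dev} give
\[
\E\Lambda_N\le C_fk^{-1/2}+C(k/N)^{s/p}+\exp(-k/4)\le CN^{-\kappa}.
\]
With Jensen's inequality, this proves the upper bounds in (a) and (b). For (c), the bound \eqref{eq:tail} holds uniformly over $\mathcal M$. By Lemma~\ref{lem:sand}(c) and \eqref{eq:mono}, the tightened rule has risk at most $CA\bar\eps_N+CN^{-2}$.

\textit{Step 2: lower bound in (b).} Let $\theta(z')=\theta_0+H_0\|z'-z\|^s$, where $0<H_0\le H$ and $H_0p^{s/2}\le\gamma/(2C_0)$. By \eqref{eq:div}, the resulting law belongs to $\mathcal M$ for any sets $S_j$. The distribution of $\rho$ does not depend on these sets.

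Put $h=N^{-1/(2s+p)}$. By Markov's inequality, with probability at least $3/4$ there are at most $2^{p+2}N^{2\kappa}$ contexts within distance $h$ of $z$. Consider this event. If those contexts carry at least half of the weight, then $\|w\|_2\ge cN^{-\kappa}$ by the Cauchy--Schwarz inequality. Otherwise the second term of $\rho$ is at least $H_0N^{-\kappa}/2$. Also, $\|w\|_2^2\le\max_iw_i\to0$ in probability. So there is $c_2>0$, independent of the weights, such that for large $N$,
\[
\Pr\big(c_2N^{-\kappa}\le\rho\le\gamma/C_0\big)\ge1/2 .
\]
In Lemma~\ref{lem:sets}, take every $M_m$ equal to $\lceil(C_1UN^\kappa/c_2)^{1/d}\rceil$. Then $C_1\eta_1\le c_2N^{-\kappa}$ and $\delta_1\ge cN^{-\kappa/d}$. At least one of the following cases occurs.

\emph{Case 1: $\Pr(C_1\eta_1\le\rho\le c_1\delta_1)\ge1/4$.} By Lemma~\ref{lem:plug}, the expected regret is at least $\pi_0\sigma\delta_1/8$ at every $\tau\in I'$. Integrating over $I'$ gives $\mathcal R_N\ge c\delta_1$.

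\emph{Case 2: $\Pr(c_1\delta_1<\rho\le\gamma/C_0)\ge1/4$.} Keep the number $\delta_1$, but use the sets $S_1=\{0,1\}$ and $S_2=\dots=S_d=\{0\}$. Let $\theta_0<\tau\le\theta_0+c_0c_1\delta_1$, so that $\tau\le\theta_0+\gamma$. Taking $b=(1,0,\dots,0)$ in \eqref{eq:P2} shows that $v_\tau\le\bar t+\sigma$. Since $b_1(\bar x,\bar t+3\sigma/2)=3\lambda_1/2<1$, we have $F_{\theta_0}(\bar x,\bar t+3\sigma/2)\le\theta_0<\tau$. Hence $R_\tau(\bar x)>\sigma/2$.

Apply Lemma~\ref{lem:opt} at $(\bar x,\bar t)$. With probability at least $\pi_0/4$, both $\Fh(\bar x,\bar t)\ge\tau$ and $\sup|\Fh-F_{\theta_0}|\le\gamma$ hold. On this event $\vh_\tau\le\bar t$, and \eqref{eq:P1} gives $b(\xh,\vh_\tau)\ge0$ for every $\xh\in\Xh_\tau$. These coordinates have a nonpositive sum, so they all vanish and $\xh=\bar x$. Integrating over the stated levels again gives $\mathcal R_N\ge c\delta_1$.

\textit{Step 3: lower bound in (c).} Put $h=(c_3\log N/N)^{1/(2s+p)}$ and $\eps=Hh^s$, with $c_3>0$ to be chosen. In Lemma~\ref{lem:sets}, take every $M_m$ equal to $\lceil(4d\gamma U/\eps)^{1/d}\rceil$. Since $d\ge2$, for large $N$,
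\begin{equation}\label{eq:scales}
4d\gamma\eta_1\le\eps\le\gamma\delta_1/4,\qquad\delta_1\ge c\eps^{1/d}\ge cN^{-\kappa/2}.
\end{equation}
Consider the two members of $\mathcal M$ given by $\theta(\cdot)\equiv\theta_0$ and by $\theta(z')=\theta_0+H(h^s-\|z'-z\|^s)_+$. Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws of the sample, together with any randomization used by the rule. The conditional laws at $z$ are $P_{\theta_0}$ and $P_{\theta_0+\eps}$. By \eqref{eq:div} and independence, for small enough $c_3$,
\begin{equation}\label{eq:chi}
1+\chi^2(\mathbb P_1\,\|\,\mathbb P_0)\le\exp(CNh^p\eps^2)\le N^{\kappa/4}.
\end{equation}

Fix a rule and $\tau\in I'$. Let $\mathcal A$ be the event that the regret of $\xh_\tau$ under $P_{\theta_0+\eps}$ is at most $\sigma\eps/(2\gamma)$. Put $t=v_\tau(P_{\theta_0})-\sigma\eps/(2\gamma)$. On $\mathcal A$, formula \eqref{eq:value} gives $F_{\theta_0+\eps}(\xh_\tau,t)\ge\tau$, and so $F_{\theta_0}(\xh_\tau,t)\ge\tau-\eps$. By \eqref{eq:scales} and Lemma~\ref{lem:gap}, the regret under $P_{\theta_0}$ exceeds $\sigma\delta_1/2$ on $\mathcal A$.

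If $\mathbb P_1(\mathcal A)\le1/2$, the expected regret under $\mathbb P_1$ is at least $\sigma\eps/(4\gamma)$. Otherwise the Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
\mathbb P_0(\mathcal A)\ge\frac{\mathbb P_1(\mathcal A)^2}{1+\chi^2(\mathbb P_1\,\|\,\mathbb P_0)}\ge\tfrac14N^{-\kappa/4}.
\]
The expected regret under $\mathbb P_0$ is then at least $cN^{-3\kappa/4}$, which exceeds $\eps$ for large $N$. In both cases the two expected regrets sum to at least $c\eps$. The two laws do not depend on $\tau$, so integration over $I'$ gives $\mathcal R_N\ge c\eps\ge c(\log N/N)^\kappa$.

\textit{Step 4: lower bound in (a).} Use the same pair of laws with $h=(c_3/N)^{1/(2s+p)}$ and $\eps=Hh^s$. For small $c_3$, the first inequality in \eqref{eq:chi} gives $\chi^2\le1$, and hence $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. By \eqref{eq:value}, the optimal values differ by $\sigma\eps/\gamma$ throughout $I'$. The two expected absolute errors of any estimator therefore sum to at least $\sigma\eps/(2\gamma)\ge cN^{-\kappa}$. Integrate over $I'$. \qed

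\subsection{Proof of Remark~\ref{rem:fixed}}\label{app:fixed}

In Appendix~\ref{app:hard}, take $I=[\theta_0,(1+\tau)/2]$, with $\theta_0<\tau$ so close to $\tau$ that $\gamma$ can be chosen with $\tau\le\theta_0+\gamma$. Use the sets of Case~2 above, with $\xi$ independent of $Z$. The optimal value is at most $\bar t$ when $\theta=\tau$, and at most $\bar t+\sigma$ when $\theta\in[\theta_0,\tau)$.

Suppose that $x$ has regret at most $\sigma/4$ when $\theta=\tau$. By \eqref{eq:P1}, $b(x,\bar t+\sigma/4)\ge0$, so its first coordinate is at most $1/4$. Hence $b_1(x,\bar t+5\sigma/4)\le3/4$. By \eqref{eq:P2}, the regret of $x$ exceeds $\sigma/4$ for every $\theta<\tau$. For fixed $N$, the total variation distance between the two sample laws tends to zero as $\theta\uparrow\tau$. The worst-case expected regret is therefore at least $\sigma/8$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

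Take $\theta(\cdot)\equiv\theta_0$, so that $\rho=k_N^{-1/2}$. We choose the integers $M_m$ and sample sizes $N_1<N_2<\cdots$ recursively. Given $M_1,\dots,M_{m-1}$, consider
\[
M_m=\big\lceil\big(C_1Ur_{m-1}k_N^{1/2}\big)^{1/d}\big\rceil
\]
as a function of $N$. Then $C_1\eta_m\le\rho$. As $N\to\infty$, the product $\delta_mk_N^{1/(2d)}$ tends to a positive limit. Since $d\ge2$ and $\psi_N\to0$, we can choose $N=N_m$ so large that
\[
M_m\ge2U,\qquad\rho\le c_1\delta_m,\qquad\sigma\delta_m/2\ge\psi_Nk_N^{-1/(2d)} .
\]
Let $\xi$ have the law $P_{\theta_0}$ built from the entire sequence $(M_m)$. The constants in Lemma~\ref{lem:plug} do not depend on this sequence. That lemma therefore applies at sample size $N_m$ for every $m$, every $\tau\in I'$ and every $z$. The last assertion is \eqref{eq:value}. \qed

\subsection{Proof of Proposition~\ref{prop:asp}}

Define $y^n$ by $y^n_i=c^o+(n-i)c^w$. For $j<n$, define $y^j$ by $y^j_i=-c^u+(j-i)c^w$ for $i\le j$ and $y^j_i=y^n_i$ for $i>j$. Each of these points lies in $\Pi$ and satisfies a triangular system of $n$ constraints with equality, so each is a vertex.

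Choose $u^j$ in the interior of the normal cone of $\Pi$ at $y^j$. Since $0\in\operatorname{int}\Pi$, we have $(y^j)^\top u^j>0$. Scale the $u^j$ so that all these inner products equal a small $\bar t>0$. Let $\bar x=(T/n)\one$ and $\zeta^j=\bar x+u^j$, which lies in $\operatorname{int}\Xi$ for small $\bar t$. Near $(\bar x,\zeta^j)$, the cost equals $(y^j)^\top(\xi-x)$. This verifies (a). Since $c^o\one\in\Pi$, the scenario $\zeta^\infty=2T\one$ costs at least $c^o(2n-1)T$ under every decision. This verifies (c) for small $\bar t$.

For (b), the map $y\mapsto(y_i-y_{i+1})_{i<n}$ has kernel $\R\one$, so it gives linear coordinates for the projection onto the direction space of $\operatorname{aff}\X$. It sends $y^n$ to $c^w\one$. For $j<n$, it sends $y^j$ to the same vector with its $j$th coordinate reduced by $\omega_j=c^u+c^o+(n-j)c^w$. These $n$ images are affinely independent. Their combination with weights $\lambda_j=c^w/\omega_j$ for $j<n$ and $\lambda_n=1-\sum_{j<n}\lambda_j$ is zero, and $\lambda_n>0$ is the stated condition. Finally, convexity of $1/u$ gives
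\[
\sum_{i=1}^{n-1}\frac1{10.5+i}\le\int_{11}^{n+10}\frac{du}u=\log\frac{n+10}{11}<1\qquad\text{for }n\le19,
\]
which proves the last assertion. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bertsimas, D., Kallus, N., 2020. From predictive to prescriptive analytics. Management Science 66, 1025--1044.
\item Billingsley, P., 1999. Convergence of Probability Measures. Second ed., Wiley.
\item Bobkov, S., Ledoux, M., 2019. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Memoirs of the American Mathematical Society 261.
\item Brown, L.D., Low, M.G., 1996. A constrained risk inequality with applications to nonparametric functional estimation. Annals of Statistics 24, 2524--2535.
\item Campi, M.C., Garatti, S., 2008. The exact feasibility of randomized solutions of uncertain convex programs. SIAM Journal on Optimization 19, 1211--1230.
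\item Devroye, L., 1981. On the almost everywhere convergence of nonparametric regression function estimates. Annals of Statistics 9, 1310--1319.
\item Guggenberger, P., Mehta, N., Pavlov, N., 2026. Minimax regret treatment rules with finite samples when a quantile is the object of interest. arXiv:2601.03428.
\item Ivanov, S.V., Kibzun, A.I., 2017. Sample average approximation in the two-stage stochastic linear programming problem with quantile criterion. Trudy Instituta Matematiki i Mekhaniki UrO RAN 23(3), 134--143.
\item Ivanov, S.V., Kibzun, A.I., 2018. On the convergence of sample approximations for stochastic programming problems with probabilistic criteria. Avtomatika i Telemekhanika, no.~2, 19--35.
\item Kannan, R., Bayraksan, G., Luedtke, J.R., 2025. Data-driven sample average approximation with covariate information. Operations Research.
\item Lan, H., Wang, T., Lam, H., 2026. Pretrain-then-calibrate: Enhancing optimality-feasibility tradeoff in chance-constrained contextual optimization. arXiv:2612.37981.
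\item Lei, C., Qu, A., 2026. Risk-aware quantile learning for personalized dynamic treatment regimes. arXiv:2608.05434.
\item Luedtke, J., Ahmed, S., 2008. A sample approximation approach for optimization with probabilistic constraints. SIAM Journal on Optimization 19, 674--699.
\item Rahimian, H., Pagnoncelli, B., 2023. Data-driven approximation of contextual chance-constrained stochastic programs. SIAM Journal on Optimization 33, 2248--2274.
\item Stone, C.J., 1977. Consistent nonparametric regression. Annals of Statistics 5, 595--620.
\item Tsang, M.Y., Sit, T., Wong, H.Y., 2025. Contextual quantile minimization for two-stage stochastic programs. arXiv:2511.17020.
\item van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.
\item Wang, L., Zhou, Y., Song, R., Sherwood, B., 2018. Quantile-optimal treatment regimes. Journal of the American Statistical Association 113, 1243--1254.
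\end{list}

\end{document}
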